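# Adaptive Random Features: Generalization Without Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Fourier features can be fitted to a dataset by minimizing the kernel approximation loss on a few sampled landmarks. Li, Zhang, Wang, and Kumar (2019) proved that this loss is uniformly close to the loss on the whole dataset, using several tools from empirical process theory. This leaves a natural question: *how much of that machinery does the bound need?* In this paper, we derive their bound, with its constants, from Hoeffding's lemma and one application of Jensen's inequality. Once the spectral samples are randomly perturbed, the generalization error of every feature map is exactly an average over one fixed family of sums of independent variables. The same computation gives a stronger bound, which contains neither the number of features nor the logarithm of the number of landmarks.

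## Introduction

Kernel methods are costly on large datasets because they compare all pairs of points. Random Fourier features (Rahimi and Recht 2008) avoid this cost by replacing a shift-invariant kernel with an average of $r$ cosines. Later work made the features depend on the data, by learning their weights (Sinha and Duchi 2016) or their frequencies (Bullins, Zhang, and Zhang 2018).

Li et al. (2019) learn both, by minimizing the squared kernel error on $n$ landmarks. Their main theorem, Proposition 1 of their paper, bounds the generalization error when the landmarks are sampled at random. There are two obstacles: pairs of landmarks are dependent, and the bound must hold over a continuum of feature maps. Their proof uses a round-robin schedule, symmetrization, a net over frequencies and weights, Massart's lemma, and McDiarmid's inequality.

In this paper, we handle both obstacles in one averaging step. Hoeffding (1963, Section 5) treats a single U-statistic by averaging over a random permutation and applying Jensen's inequality. We add two random frequencies to that average, and his argument then covers all feature maps at once. No net is built and there is no approximation error to control.

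The idea of bounding a supremum by an integrated exponential is old. It appears in Salem and Zygmund (1954) and in PAC-Bayesian perturbation arguments (Audibert and Catoni 2011; Oliveira 2016). The closest argument to ours is that of Zhivotovskiy (2021, Section 2.1), who bounds a sample covariance matrix using two independent uniform perturbations and the same volume ratio that we use. His perturbation is unbiased by bilinearity. We observe that it is also unbiased for every mixture of cosines, after division by one fixed function.

Our contributions are: (1) A short, self-contained proof of the theorem of Li et al. at full strength. (2) A sharper bound from the same proof, free of $r$ and $\log n$.

## Random Fourier Features

### Weighted Features

Let $\mathcal X,\mathcal W\subset\mathbb R^d$ be compact. Write $d_{\mathcal X}$ for the diameter of $\mathcal X$, and put $r_{\mathcal W}:=\sup_{\mathbf w\in\mathcal W}\|\mathbf w\|$. The kernel is $k(\mathbf z)=\int\cos(\mathbf w^\top\mathbf z)\,p(\mathbf w)\,d\mathbf w$ for a probability density $p$. We use only that $k$ is even and measurable, with $|k|\le1$. The class $\mathcal F$ of approximations consists of the functions

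$$f(\mathbf z)=\sum_{j=1}^r p_j\cos(\mathbf w_j^\top\mathbf z),\qquad \mathbf z\in\mathcal X-\mathcal X,$$

where $\mathbf w_j\in\mathcal W$, $p_j\ge0$, and $\sum_jp_j=1$.

### Empirical Kernel Approximation Loss

The landmarks $\mathbf x_1,\dots,\mathbf x_n$, with $n\ge2$, are drawn uniformly and with replacement from a dataset in $\mathcal X$. We use only that they are i.i.d. An expectation without a subscript is over the landmarks. The losses on the landmarks and on the whole dataset are

$$L_n(f):=\frac{2}{n(n-1)}\sum_{s<t}(f-k)^2(\mathbf x_s-\mathbf x_t),\qquad L(f):=\mathbb E\,(f-k)^2(\mathbf x_1-\mathbf x_2).$$

The quantity to be bounded is $\Omega:=\sup_{f\in\mathcal F}|L_n(f)-L(f)|$. Both losses lie in $[0,4]$, so $\Omega\le4$. If $d_{\mathcal X}=0$ then $\Omega=0$, so we assume $d_{\mathcal X}>0$.

## Smoothed Fourier Features

In this section, we spread each spectral sample over a ball, so that one density dominates all the learned spectra. Put $\epsilon:=\sqrt d/(3d_{\mathcal X})$. Let $\mathbf b$ be uniform on the ball of radius $\epsilon$, and let $q_0$ be the uniform density on the ball of radius $r_{\mathcal W}+\epsilon$, both centered at the origin. Define

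$$c(\mathbf z):=\mathbb E_{\mathbf b}\cos(\mathbf b^\top\mathbf z),\qquad M:=\left(1+\frac{3r_{\mathcal W}d_{\mathcal X}}{\sqrt d}\right)^{d},$$

so that $M$ is the ratio of the volumes of the two balls.

**Claim 1.** *On $\mathcal X-\mathcal X$ we have $c\ge17/18$. For every $f\in\mathcal F$ there is a probability density $q_f\le Mq_0$ such that*

$$f(\mathbf z)=\mathbb E_{\mathbf u\sim q_f}\frac{\cos(\mathbf u^\top\mathbf z)}{c(\mathbf z)}\qquad\text{for all }\mathbf z\in\mathcal X-\mathcal X.$$

*Proof.* By rotation invariance, $\mathbb E_{\mathbf b}(\mathbf b^\top\mathbf z)^2\le\epsilon^2\|\mathbf z\|^2/d\le1/9$. Since $\cos y\ge1-y^2/2$, this gives $c(\mathbf z)\ge17/18$. By symmetry $\mathbb E_{\mathbf b}\sin(\mathbf b^\top\mathbf z)=0$, so the addition formula yields

$$\mathbb E_{\mathbf b}\cos\big((\mathbf w_j+\mathbf b)^\top\mathbf z\big)=c(\mathbf z)\cos(\mathbf w_j^\top\mathbf z).$$

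The vector $\mathbf w_j+\mathbf b$ is uniform on a ball of radius $\epsilon$ inside the support of $q_0$, so its density is at most $Mq_0$. Take $q_f$ to be the average of these densities with weights $p_j$. □

The identity in this proof is an instance of the convolution theorem. Spreading a frequency and then dividing by the transform of the window is also the basis of the nonuniform FFT (Dutt and Rokhlin 1993).

Letarte, Morvant, and Germain (2019) bound a linear alignment loss for Fourier features by a change of measure, building on the U-statistic bound of Lever, Laviolette, and Shawe-Taylor (2013). Under a continuous prior, their divergence terms are infinite for the finitely supported spectra that define $\mathcal F$. Claim 1 removes this obstruction without changing $f$.

## Generalization Error Analysis

The only concentration tool we need is Hoeffding's lemma (Hoeffding 1963): if $Y$ takes values in an interval of length $B$, then

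$$\mathbb E\,e^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2B^2/8}\qquad\text{for all }\lambda\in\mathbb R.$$

(The logarithm of the left side and its derivative vanish at $\lambda=0$. Its second derivative is the variance of $Y$ under a reweighted law, and so is at most $B^2/4$.)

We prove the sharper bound first. It shows that the number of landmarks needed for a given additive accuracy does not grow with $r$.

**Proposition 1.** *For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sup_{f\in\mathcal F}|L_n(f)-L(f)|\le\sqrt{\frac{29}{n-1}\left(2d\log\Big(1+\frac{3r_{\mathcal W}d_{\mathcal X}}{\sqrt d}\Big)+\log\frac2\delta\right)}.$$

*Proof.* Put $g_{\mathbf u}(\mathbf z):=\cos(\mathbf u^\top\mathbf z)/c(\mathbf z)-k(\mathbf z)$. By Claim 1, $(f-k)^2=\mathbb E_{\mathbf u,\mathbf v\sim q_f}\,g_{\mathbf u}g_{\mathbf v}$, where $\mathbf u$ and $\mathbf v$ are drawn independently. For $m:=\lfloor n/2\rfloor$ and a permutation $\tau$ of $\{1,\dots,n\}$, define

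$$S=S(\mathbf u,\mathbf v,\tau):=\frac1m\sum_{i=1}^m(g_{\mathbf u}g_{\mathbf v})(\mathbf x_{\tau(2i-1)}-\mathbf x_{\tau(2i)})-\mathbb E\,(g_{\mathbf u}g_{\mathbf v})(\mathbf x_1-\mathbf x_2).$$

When $\tau$ is uniform, each $(\tau(2i-1),\tau(2i))$ is a uniform pair of distinct indices. As $f-k$ is even, it follows that

$$L_n(f)-L(f)=\mathbb E_\tau\,\mathbb E_{\mathbf u,\mathbf v\sim q_f}\,S.$$

For $\lambda>0$, Jensen's inequality and $q_f\le Mq_0$ now give, for every choice of landmarks,

$$e^{\lambda\Omega}\le\sup_{f\in\mathcal F}\mathbb E_\tau\,\mathbb E_{\mathbf u,\mathbf v\sim q_f}\,e^{\lambda|S|}\le M^2\,\mathbb E_\tau\,\mathbb E_{\mathbf u,\mathbf v\sim q_0}\big(e^{\lambda S}+e^{-\lambda S}\big).\tag{1}$$

For fixed $(\mathbf u,\mathbf v,\tau)$, the $m$ terms of $S$ involve disjoint pairs and are therefore independent. With $a:=18/17$, they satisfy

$$-a^2\le-\tfrac14(g_{\mathbf u}-g_{\mathbf v})^2\le g_{\mathbf u}g_{\mathbf v}\le(1+a)^2.$$

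This interval has length $1549/289<\sqrt{29}$, so Hoeffding's lemma gives $\mathbb E\,e^{\pm\lambda S}\le e^{29\lambda^2/(8m)}$.

Take expectations in (1), interchange the bounded integrals, and apply Markov's inequality. For $t>0$ and $\lambda=4mt/29$, we obtain

$$\Pr[\Omega>t]\le2M^2e^{29\lambda^2/(8m)-\lambda t}=2M^2e^{-2mt^2/29}\le2M^2e^{-(n-1)t^2/29}.$$

The last expression equals $\delta$ when $t$ is the stated bound. □

The theorem of Li et al. follows by comparing constants.

**Corollary 1** (Li et al. 2019, Proposition 1). *For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sup_{f\in\mathcal F}|L_n(f)-L(f)|\le4\sqrt{\frac{2\log(1/\delta)}{n}}+16\sqrt{\frac{(dr+r-1)\big(\log n+2\log(3r_{\mathcal W}d_{\mathcal X}+9)\big)}{n}}.$$

*Proof.* Let $\Lambda$ be the numerator under the last square root. Since $dr+r-1\ge d$ and $n\ge2$, we have $\Lambda\ge1$ and $\Lambda\ge\log(2M^2)$. If $n\le16$, then $\Omega\le4\le16\sqrt{\Lambda/n}$. If $n>16$, then $29/(n-1)\le32/n$, and the bound of Proposition 1 is at most

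$$\sqrt{\frac{32\,(\log(1/\delta)+\Lambda)}{n}}\le4\sqrt{\frac{2\log(1/\delta)}{n}}+16\sqrt{\frac{\Lambda}{n}}.\qquad\square$$

We know of no published proof of Corollary 1 other than the original. The standard way to shorten it would be to apply Hoeffding's U-statistic inequality at each point of a net and take a union bound, in the manner of Rahimi and Recht (2008). That inequality is itself proved by the permutation, Jensen, and Markov steps used above. The net route therefore contains those steps, and then needs covering numbers, a Lipschitz estimate for the loss, a union bound, and a mesh size balanced against $n$. Here Claim 1 and the factorization of $(f-k)^2$ replace all four (Table 1).

Table 1: Ingredients of the three arguments.

| Task | Li et al. | Net and union bound | This paper |
|---|---|---|---|
| Dependent pairs | Round-robin schedule | Permutations, Jensen | Inequality (1) |
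| Supremum over $\mathcal F$ | Symmetrization, net, Massart's lemma | Net, union bound | Also inequality (1) |
| Structure of $\mathcal F$ | Covering numbers, Lipschitz estimate | Covering numbers, Lipschitz estimate | Claim 1 |
| Discretization error | Balanced against $n$ | Balanced against $n$ | None |
| Tail bound | McDiarmid's inequality | Hoeffding's lemma | Hoeffding's lemma |

The simplification also explains the sharper bound. The number $r$ disappears because averaging densities preserves the inequality $q\le Mq_0$. The factor $\log n$ disappears because Claim 1 is exact, so $\epsilon$ need not shrink as $n$ grows. Both gains have precedents in related problems. Bullins, Zhang, and Zhang (2018) give margin and alignment bounds that do not depend on the number of features. Sriperumbudur and Szabó (2015) remove the analogous logarithm from the bound of Rahimi and Recht by chaining.

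## Conclusion

We proved the generalization bound of Li et al. by writing the error of each feature map as an exact average of sums of independent variables, under a density dominated by one fixed density. This handles the dependent pairs and the supremum together, and gives a bound free of $r$ and $\log n$. A possible next step is to use the variance of the loss in this argument, in search of faster rates when the kernel is approximated well.
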